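# Consistency Is Optimal: The Minimax Rate of Learning Skill Models from Adaptively Collected Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that invents its own predicates also gathers the data on which they are checked. For SkillWrapper, Yang et al. (2025) prove that models consistent with $K$ adaptively collected $\beta$-mixing episodes of length $n$ have small error, provided the hypothesis class is finite. We replace finiteness by finite Littlestone dimension $L$ and determine the optimal rate. The worst consistent model has expected error $O(\epsilon_*)$, where

$$Kn\,\epsilon_*=L\sum_{k=0}^{n-1}\ln_+\frac{\beta(k)}{\epsilon_*}.$$

In the worst case over classes, no learner improves on this by more than a constant factor. This holds for all standard mixing rates once $K\ge2$, and for every mixing rate if also $K\ge\ln\ln(8Kn)$. In particular, one round of adaptivity costs every learner a logarithmic factor over the optimal i.i.d. rate, even when it knows which episode produced each transition.

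## 1 Introduction

To plan with black-box skills, a robot needs a model of when each skill works and what it achieves. SkillWrapper (Yang et al., 2025) builds one by alternating between exploration and predicate invention until the model explains every recorded execution. Such data are dependent in two ways. Steps within an episode are correlated, and each episode is designed after the previous ones have been seen.

The main theorem of Yang et al. (their Theorem 2) handles both kinds of dependence. For a finite class $\mathcal H$, a lag $k\le n$ and $m=\lfloor n/k\rfloor$, a consistent model has error above $\epsilon$ with probability at most

$$|\mathcal H|\big(e^{-Km\epsilon}+K(m-1)\beta(k)\big).\tag{1}$$

This bound can use more than one transition per episode only if $\beta(k)<1/|\mathcal H|$, and it says nothing about infinite predicate families. Sequential laws of large numbers (Rakhlin et al., 2015; Alon et al., 2021) cover infinite classes, but do not determine how much a mixing episode is worth. Three questions remain: *how fast* do consistent models converge, *can* another learner do better, and *which* predicate families allow convergence at all?

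Our contributions are: *1)* a convergence theorem for every countable class of finite Littlestone dimension and every mixing rate, which contains (1) up to a constant factor in $\epsilon$; *2)* a lower bound for arbitrary learners, showing that consistency is minimax optimal; and *3)* a proof that every predicate family of infinite Littlestone dimension has a domain in which no learner converges.

## 2 Formal Framework

**Transitions and models.** Transitions $\tau=\langle s,\underline\omega,s'\rangle$ lie in a standard Borel space $\mathcal Z$, and the robot sees whether each execution succeeds. As in Yang et al., $\ell_{\mathcal M}(\tau)=1$ if the model $\mathcal M$ misclassifies $s$ with respect to the skill's pre-success set or $s'$ with respect to its success set. Otherwise $\ell_{\mathcal M}(\tau)=0$. The class $\mathcal H$ is countable, as it is for predicates described by text.

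**Littlestone dimension.** Consider a complete binary tree whose internal nodes carry points. A class of binary functions *shatters* it if every branch is the sequence of values of some member on the points along that branch. The largest shattered depth is the Littlestone dimension, $\operatorname{Ldim}$. It equals the optimal mistake bound in online prediction (Littlestone, 1988).

Throughout, $L\ge1$ is an integer bounding $\operatorname{Ldim}\{\ell_{\mathcal M}:\mathcal M\in\mathcal H\}$. We assume that $\mathcal H$ contains the zero-loss target $\mathcal M^*$. Adjoining it increases $|\mathcal H|$ and $L$ by at most one.

**Data collection.** Let $\tau_{r,t}$ be step $t\le n$ of episode $r\le K$, and put $N=Kn$. A process is *admissible* if, conditionally on the preceding episodes, each episode is $\beta$-mixing with coefficients at most $\beta(k)$. That is, the joint law of the steps up to $t$ and the steps from $t+k$ onward is within total variation $\beta(k)$ of the product of its two marginals. Stationarity is not required. Without loss of generality, $\beta$ is nonincreasing, $\beta(0)=1$ and $\beta(n)=0$.

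**Error.** Let $P_{r,t}$ be the law of $\tau_{r,t}$ given the preceding episodes. The error $d_{\mathrm{compl},K}$ of Yang et al. is

$$d_K(\mathcal M)=\frac1N\sum_{r,t}P_{r,t}(\ell_{\mathcal M}=1).$$

A model is *consistent* if it has zero loss on all $N$ observed transitions. Let $\mathrm{Err}$ be the supremum of $d_K$ over consistent members of $\mathcal H$.

**Problem statement.** A *learner* is any randomized map from the ordered data to a model, which need not belong to $\mathcal H$. It knows $\mathcal H$ and $\beta$, but not the target or the laws $P_{r,t}$. We seek the least expected error that a learner can guarantee over all targets and admissible processes.

## 3 Theoretical Analysis

We state the results with sketches here. Appendix A contains the complete proofs. Write $\ln_+x=\max\{\ln x,0\}$ and

$$S(\epsilon)=\sum_{k=0}^{n-1}\ln_+\frac{\beta(k)}{\epsilon}.$$

This function decreases continuously from $\infty$ to $0$ on $(0,1]$. Hence there is a unique $\epsilon_*\in(0,1)$ with

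$$N\epsilon_*=L\,S(\epsilon_*).\tag{2}$$

Since $S(\epsilon)\le n\ln(1/\epsilon)$, we have $\epsilon_*\to0$ as $K\to\infty$.

**Theorem 1 (Convergence of consistent models).** *For every admissible process:*

*(a) $\mathbb E\,\mathrm{Err}\le312\,\epsilon_*$.*

*(b) For all $\epsilon\in(0,1)$ and $1\le k\le n$,*

$$\Pr(\mathrm{Err}>\epsilon)\le\min\Big\{|\mathcal H|,\Big(\frac{108}{\epsilon}\Big)^{L}\Big\}\,e^{-N\epsilon/(54k)}+\frac{6\beta(k)}{\epsilon}.$$

*Proof sketch.* Call a point *starved at lag $k$* if conditioning on the episode up to $k$ steps earlier more than halves its density. Starved points have expected mass at most $2\beta(k)$. Points starved at lag $k$ but not at lag $2k$ can be handled by martingale symmetrization along steps spaced $2k$ apart. Because these points are rare, their complexity is about $L\ln(\beta(k)/\epsilon)$ instead of $L\ln(1/\epsilon)$. Summing over dyadic lags produces $S$.

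Call $\beta$ *regular* if, for $1\le k<n$, $\ln\beta(k)$ is a concave function of $\ln k$, with the value $-\infty$ allowed. Examples are $\min\{1,Ck^{-a}\}$, $\min\{1,Ce^{-bk^\gamma}\}$, independence, finite-range dependence, and the absence of any assumption ($\beta(k)=1$ for $k<n$).

**Theorem 2 (Optimality among all learners).** *There is an absolute constant $c>0$ with the following property. For all $K\ge2$, $n\ge1$, $L\ge3$ and $\beta$, there are a deterministic domain and a finite model class of Littlestone dimension at most $L$ such that every learner satisfies*

$$\mathbb E\,d_K(\widehat{\mathcal M})\ge c\,\epsilon_*\min\Big\{1,\frac{K}{\ln\ln(8N)}\Big\}$$

*for some target in the class and some admissible process. If $\beta$ is regular, the right side can be replaced by $c\,\epsilon_*$.*

*Proof sketch.* The first half of the episodes offers many objects on which the skill fails, and one of them happens never to be drawn. The second half offers successful objects that the data cannot distinguish from that one. Again one is never drawn. Exchanging the two unseen objects changes the target but preserves the entire ordered dataset. The main step is to construct a class of Littlestone dimension at most three that permits this exchange whichever object is missed.

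For a predicate family $\mathcal F$, Appendix A.2 defines a model class $\mathcal H_{\mathcal F}$ for two-argument skills. The unknown precondition is a member of $\mathcal F$ applied to one of the two arguments.

**Theorem 3 (Which predicate families converge).** *Let $\mathcal F$ be countable and fix $n$. If $\operatorname{Ldim}\mathcal F<\infty$, then $\mathbb E\,\mathrm{Err}\to0$ for $\mathcal H_{\mathcal F}$ as $K\to\infty$, uniformly over targets and admissible processes. Otherwise, for every $K$ and every learner, some target and some process with conditionally independent steps force $\mathbb E\,d_K(\widehat{\mathcal M})\ge1/(8n)$.*

*Proof sketch.* The two arguments follow branches of a shattered tree that turn in opposite directions exactly at the unobserved levels. The data then carry no information about which argument matters.

Rational thresholds on a single measured quantity fall in the second case, although their VC dimension is one.

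## 4 Rates and Comparison

By (2), $\epsilon_*\le\epsilon$ exactly when $N\ge LS(\epsilon)/\epsilon$. The table gives this threshold for $\epsilon\le1/2$, up to constants depending on $a$ or $b$. Every row is optimal for $K\ge2$ in the sense of Theorem 2.

| Dependence within an episode | Transitions needed |
|---|---|
| Independent | $(L/\epsilon)\ln(1/\epsilon)$ |
| $\beta(k)=e^{-bk}$ | $(L/\epsilon)\ln(1/\epsilon)\min\{n,\ln(1/\epsilon)\}$ |
| $\beta(k)=k^{-a}$, with $n\ge\epsilon^{-1/a}$ | $L\,\epsilon^{-1-1/a}$ |
| Arbitrary | $n(L/\epsilon)\ln(1/\epsilon)$ |

**Recovering the earlier bound.** Suppose $|\mathcal H|\ge2$ and (1) is below one. Then $Km\epsilon>\ln2$, so $1/(9\epsilon)\le K(m-1)$ when $m\ge2$. Theorem 1(b) therefore gives

$$\Pr(\mathrm{Err}>54\epsilon)\le|\mathcal H|e^{-Km\epsilon}+K(m-1)\beta(k).$$

When $m=1$, the same follows by using lag $n$. The mixing term no longer carries the factor $|\mathcal H|$.

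**Gains for finite classes.** Under geometric mixing, Yang et al. derive the sample complexity $O\big((V^2+V\ln(1/\epsilon))/\epsilon\big)$ at confidence $1-\delta$, where $V=\ln(|\mathcal H|/\delta)$. Theorem 1(b) gives $O\big(V\ln(1/(\epsilon\delta))/\epsilon\big)$.

Under $\beta(k)=k^{-a}$, bound (1) is vacuous unless $K>\ln|\mathcal H|/\epsilon$ or $n>|\mathcal H|^{1/a}$. Theorem 1(a) needs only $N=O(L\epsilon^{-1-1/a})$, and $L\le\log_2|\mathcal H|$ is always a valid choice.

**The cost of one adaptive round.** With $N$ i.i.d. binary examples, expected error $O(L/N)$ is attainable (Haussler et al., 1994). Now take two episodes, each i.i.d. given the past, with $N\ge2L$. The proof of Theorem 2 shows that every learner has error $\Omega((L/N)\ln(N/L))$.

## 5 Related Work

Bound (1) rests on the blocking method of Yu (1994). Finer analyses of a single mixing sequence include Doukhan et al. (1995), Deb and Mukherjee (2024), and Brock and Nagler (2026). Using different lags for different parts of a function class goes back to the first of these. Here the partition is random and is defined by conditional densities.

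Our Lemma 1 combines the sequential symmetrization of Rakhlin et al. (2015) with the counting idea of Ben-David et al. (2009). Alon et al. (2021) show that Littlestone dimension governs adversarial $\epsilon$-nets, with size of order $(L/\epsilon)\ln(1/\epsilon)$. The upper bounds in the first and last rows of our table are essentially theirs. Their lower bounds concern whether a sample is a net, and do not rule out a better learner. Aberlé et al. (2026) study how the number of distribution changes moves learning from VC dimension toward Littlestone dimension.

The closest lower bounds concern the monotone adversary of Larsen et al. (2026), who adds correctly labeled points to an i.i.d. sample and shuffles it. A logarithmic loss for all learners is known there (see Johny, 2026; we recall the result as due to Mehrotra, 2026). We borrow the idea of two targets that produce the same data and differ on a missed point. In that model the shuffle is essential, since a learner told which points are clean could discard the rest. Our learner sees the order and is evaluated on all episodes, so a different construction is needed. Ours was suggested by Otto's (2012) finite groups without short coset cycles, but uses none of his results.

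## 6 Conclusion

Equation (2) gives the minimax rate for learning from adaptive mixing episodes, and every consistent model attains it. A gap of at most $O(\ln\ln(8N))$ remains for irregular $\beta$ with $2\le K<\ln\ln(8N)$.

Optimality here is in expectation and in the worst case over classes of a given dimension. The hard classes are very large, and for small classes Theorem 1(b) can be better than Theorem 1(a). Like (1), our results assume correct predicate evaluations and measure error under the collection process.

## A Proofs

### A.1 Convergence of Consistent Models

Let $\mathcal L$ be the loss class. Add a symbol $\bot$ to $\mathcal Z$, with $h(\bot)=0$ for all $h\in\mathcal L$. For $\theta\in(0,1]$, put $\Psi_\theta=\min\{|\mathcal H|,(2/\theta)^L\}$.

**Lemma 1.** *Let $(U_i,V_i)_{i\le I}$ be an adapted sequence of pairs in $\mathcal Z\cup\{\bot\}$. Suppose $U_i$ and $V_i$ have the same conditional law given the past. Then, on an extension of the probability space,*

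$$\sup\Big\{\sum_ih(U_i):h\in\mathcal L,\ h(V_i)=0\text{ for all }i\Big\}\le9(Z+\theta A),$$

*where $\mathbb Ee^Z\le\Psi_\theta$, $0\le A\le I$, and $\mathbb EA\le2\sum_i\Pr(U_i\ne\bot)$.*

*Proof.* Using fresh randomness, draw $W_i$ from the common conditional law, and add it to the filtration at time $i$. Given the past, each of $(U_i,W_i)$ and $(W_i,V_i)$ is an i.i.d. pair. Let $a_i$ and $a_i'$ indicate that these pairs, respectively, differ from $(\bot,\bot)$. Set

$$Z_1=\sup_h\sum_i\Big[\frac{h(U_i)-2h(W_i)}3-\theta a_i\Big],\qquad Z_2=\sup_h\sum_i\Big[\frac{h(W_i)-2h(V_i)}3-\theta a_i'\Big].$$

We show $\mathbb Ee^{Z_1}\le\Psi_\theta$. The proof for $Z_2$ is identical. By monotone convergence, assume $\mathcal L$ is finite.

For $\mathcal G\subseteq\mathcal L$, let $\psi(\mathcal G)$ be either $|\mathcal G|$ or $(2/\theta)^{\operatorname{Ldim}\mathcal G}$, with $\psi(\emptyset)=0$. When a class is split by its value at one point, at most one part retains its dimension. So, for either choice of $\psi$, the two parts have total weight at most $(1+\theta/2)\psi(\mathcal G)$. Let $\mathcal G_y$ consist of the members of $\mathcal G$ with values $y\in\{0,1\}^2$ at $(U_i,W_i)$. Then

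$$\sum_y\psi(\mathcal G_y)\le e^{\theta a_i}\psi(\mathcal G).\tag{3}$$

We prove by backward induction on $i$ that, for every $\mathcal G$,

$$\mathbb E\Big[\sup_{h\in\mathcal G}\exp\sum_{j\ge i}\Big(\frac{h(U_j)-2h(W_j)}3-\theta a_j\Big)\,\Big|\,\text{past before }i\Big]\le\psi(\mathcal G).$$

This is clear for the empty sum. For the inductive step, bound the supremum by a sum over $y$ and apply the hypothesis to each $\mathcal G_y$. The left side is at most the conditional expectation of

$$\sum_ye^{(y_1-2y_2)/3}\,e^{-\theta a_i}\psi(\mathcal G_y).$$

Since $U_i$ and $W_i$ are conditionally exchangeable, the first factor may be replaced by $\frac12\big(e^{(y_1-2y_2)/3}+e^{(y_2-2y_1)/3}\big)$. This is at most one, because $e^{1/3}+e^{-2/3}<2$. Now (3) completes the induction.

If $h$ vanishes on every $V_i$, then

$$\sum_ih(U_i)\le3Z_1+3\theta\sum_ia_i+6Z_2+6\theta\sum_ia_i'.$$

Take $Z=(Z_1+2Z_2)/3$ and $A=\sum_i(a_i+2a_i')/3$. Convexity gives $\mathbb Ee^Z\le\Psi_\theta$, and the bounds on $A$ are immediate. ∎

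For a time $u=(r,t)$ and $k\ge1$, let $\mathscr F_u^k$ be generated by the episodes before $r$ and the steps of episode $r$ up to $t-k$. Let $P_u^k$ be the law of $\tau_u$ given $\mathscr F_u^k$. Let $\rho_u^k$ be a jointly measurable density of its absolutely continuous part with respect to $P_u$. Define the starved sets

$$B_u^k=\{z:\rho_u^k(z)<1/2\},\qquad B_u^0=\mathcal Z.$$

For $k\ge1$, we have $P_u(B_u^k)\le2\int(1-\rho_u^k)_+\,dP_u=2\|P_u^k-P_u\|_{\mathrm{TV}}$. Admissibility therefore gives

$$\mathbb E\,P_u(B_u^k)\le2\beta(k)\qquad(0\le k\le n).\tag{4}$$

For $0\le k'<k\le n$, put

$$\Delta(k',k)=\sup_{\mathcal M\text{ consistent}}\ \sum_uP_u\big(\{\ell_{\mathcal M}=1\}\cap(B_u^{k'}\setminus B_u^k)\big).$$

**Lemma 2.** *For $\theta\in(0,1]$, we have $\Delta(k',k)\le18(k\bar Z+\theta\bar A)$, where $\mathbb Ee^{\bar Z}\le\Psi_\theta$, $\bar A\le N$, and $\mathbb E\bar A\le2N\beta(k')$. In particular,*

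$$\mathbb E\,\Delta(k',k)\le18kL\ln(2/\theta)+36\,\theta N\beta(k').\tag{5}$$

*Proof.* For each $u$, use fresh randomness to draw a point from $P_u$ and toss a fair coin. Let $U_u$ be that point if it lies in $B_u^{k'}\setminus B_u^k$ and the coin shows heads. Otherwise let $U_u=\bot$.

Given $\mathscr F_u^k$, the law of $U_u$ restricted to $\mathcal Z$ is at most

$$\tfrac12\mathbf 1_{\mathcal Z\setminus B_u^k}\,P_u\le P_u^k.$$

It thus has a density $w_u\le1$ with respect to $P_u^k$. Let $V_u=\tau_u$ with probability $w_u(\tau_u)$, and $V_u=\bot$ otherwise. Then $U_u$ and $V_u$ have the same law given $\mathscr F_u^k$. Every consistent model has zero loss on every $V_u$.

Fix a residue of $t$ modulo $k$, and list the corresponding times from all episodes in order. Take the past before time $u$ to be $\mathscr F_u^k$ together with the auxiliary randomness of earlier listed times. This past determines all earlier listed pairs, so Lemma 1 applies. It gives variables $Z^{(j)},A^{(j)}$ for each residue $j$.

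The data determine which models are consistent, and for each $h$,

$$\mathbb E[h(U_u)\mid\text{data}]=\tfrac12P_u\big(\{h=1\}\cap(B_u^{k'}\setminus B_u^k)\big).$$

Hence the claimed inequality holds with

$$\bar Z=\frac1k\sum_j\mathbb E[Z^{(j)}\mid\text{data}],\qquad\bar A=\sum_j\mathbb E[A^{(j)}\mid\text{data}].$$

Jensen's inequality gives $\mathbb Ee^{\bar Z}\le\Psi_\theta$ and $\mathbb E\bar Z\le\ln\Psi_\theta$. Finally, $\Pr(U_u\neq\bot)\le\beta(k')$ by (4). ∎

**Proof of Theorem 1.** Take any lags $0=k_0<k_1<\dots<k_J\le n$. A point outside $B_u^{k_J}$ lies in $B_u^{k_{j-1}}\setminus B_u^{k_j}$ for the first $j$ at which it is not starved. Therefore

$$N\,\mathrm{Err}\le\sum_{j=1}^J\Delta(k_{j-1},k_j)+\sum_uP_u(B_u^{k_J}).\tag{6}$$

*Part (b).* Take $J=1$, $k_1=k$ and $\theta=\epsilon/54$. Then

$$N\,\mathrm{Err}\le18k\bar Z+N\epsilon/3+\sum_uP_u(B_u^k).$$

By Markov's inequality, the first term exceeds $N\epsilon/3$ with probability at most $\Psi_\theta e^{-N\epsilon/(54k)}$. By (4), the last term does so with probability at most $6\beta(k)/\epsilon$.

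*Part (a).* Write $\epsilon=\epsilon_*$, $S=S(\epsilon_*)$ and $\phi(k)=\ln_+(\beta(k)/\epsilon)$. We may assume $\epsilon\le1/e$. Let $\kappa$ be the least $k\ge1$ with $\beta(k)\le e\epsilon$. Then $\phi(k)\ge1$ for $0\le k<\kappa$, so $\kappa\le S$.

Take $k_j=\min\{2^{j-1},\kappa\}$ for $j\ge1$, stopping upon reaching $\kappa$. Apply (5) with

$$\theta_j=\frac{\epsilon k_j}{\kappa\,\beta(k_{j-1})}\le1.$$

Since $\sum_jk_j\le3\kappa$, the second terms in (5) sum to at most $108N\epsilon$. For the first terms,

$$\sum_jk_j\ln\frac2{\theta_j}=\sum_jk_j\ln\frac{2\kappa}{k_j}+\sum_jk_j\phi(k_{j-1}).$$

The first sum on the right is at most $\sum_j\sqrt{2\kappa k_j}\le7\kappa$. In the second, the term $j=1$ is $\phi(0)$. For $j\ge2$, monotonicity gives

$$k_j\phi(k_{j-1})\le4\sum_{k_{j-1}/2<k\le k_{j-1}}\phi(k).$$

These ranges are disjoint, so the second sum is at most $4S$. By (4), (6) and (2),

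$$N\,\mathbb E\,\mathrm{Err}\le18\cdot11\,LS+108N\epsilon+2eN\epsilon\le312N\epsilon.\qquad∎$$

### A.2 A Domain for the Lower Bounds

The state is a switch with positions $0$ and $1$. There are two skills $\omega_0,\omega_1$, and any attempt at $\omega_b(x)$ leaves the switch at $1-b$. A binary function $f$ of the argument $x$ defines a model $\mathcal M_f$. Its operator for $\omega_b$ has the precondition "the switch is at $b$ and $f(x)$", and flips the switch. Thus the pre-success and success sets are $\{b\}$ and $\{1-b\}$ if $f(x)=1$, and both are empty otherwise.

Each episode starts at $0$ and alternates the two skills, so it is a valid trajectory in which only the arguments are random. Under the target $\mathcal M_{f^*}$, a step reveals $(x,f^*(x))$, and $\mathcal M_f$ has loss $\mathbf 1\{f(x)\ne f^*(x)\}$. The loss class therefore has the same Littlestone dimension as the class of functions $f$. An arbitrary model predicts a label for $x$ at step $t$ through its pre-success set, and incurs loss one if that label is wrong.

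The class $\mathcal H_{\mathcal F}$ uses arguments $(x_1,x_2)$ and the functions $f(x_\iota)$, for $f\in\mathcal F$ and $\iota\in\{1,2\}$.

### A.3 A Class with Exchangeable Exceptions

**Lemma 3.** *For every $q\ge1$ there are a finite class $\{f_c:c\in C\}$, objects $x_i(c)$ of color $i$ for $1\le i\le q$, and partitions of $C$ into "$i$-lines" $\Lambda_i(c)$ of size $q+1$, such that:*

1. *The objects $x_i(e)$, $e\in\Lambda_i(c)$, are distinct. The function $f_c$ is $0$ on $x_i(c)$ and $1$ on the others.*
2. *For $j\ne i$, the map $x_j$ is constant on each $i$-line.*
3. *The class has Littlestone dimension at most $3$.*

*Proof.* We construct sets $C_t$ with two partitions for each color $i\le t$: one into lines $\Lambda_i$ and one into cells $X_i$. Let $C_0$ be a singleton. Let $C_t$ consist of the pairs $(c,g)$ with $c\in C_{t-1}$ and $g:C_{t-1}\to\{0,\dots,q\}$. For the new color, put

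$$\Lambda_t(c,g)=\{(c,g'):g'=g\text{ outside }\{c\}\},\qquad X_t(c,g)=C_{t-1}\times\{g\}.$$

For an old color $i<t$, put

$$\Lambda_i(c,g)=\Lambda_i(c)\times\{g\},\qquad X_i(c,g)=X_i(c)\times\{g':g'=g\text{ outside }X_i(c)\}.$$

These are partitions, and all lines have size $q+1$. Define $x_i(c)=(i,X_i(c))$. The *neighbors* of $c$ are the objects $x_i(e)$ with $e\in\Lambda_i(c)\setminus\{c\}$. We prove three claims by induction on $t$.

* (i) $\Lambda_i(c)\subseteq X_j(c)$ for $i\ne j$.
* (ii) The cells $X_i(e)$, over all pairs $(i,e)$ with $e\in\Lambda_i(c)\setminus\{c\}$, are pairwise disjoint and do not contain $c$.
* (iii) Suppose $c$ and $\tilde c$ share two distinct neighbors, of colors $i$ and $j$. Then $\tilde c=c$ if $i\ne j$, and $\tilde c\in\Lambda_i(c)$ if $i=j$.

Claim (i) follows directly from the definitions if one color is new, and from induction otherwise.

The neighbors of $(c,g)$ are of two kinds. A *new* neighbor has cell $C_{t-1}\times\{g'\}$, where $g'$ differs from $g$ exactly at $c$. An *old* neighbor has cell $X\times\{g':g'=g\text{ outside }X\}$, where its base $X$ is the cell of a neighbor of $c$. By induction, $c\notin X$.

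For (ii), distinct new cells are disjoint, and old cells are disjoint by induction. The functions in an old cell take the value $g(c)$ at $c$, whereas the function in a new cell does not. No cell of either kind contains $(c,g)$.

For (iii), suppose $(c,g)$ and $(\tilde c,\tilde g)$ share two neighbors.

* *Both are old.* Their bases are disjoint, and $g=\tilde g$ outside each base. Hence $g=\tilde g$. The induction hypothesis for $c$ and $\tilde c$ gives the claim.
* *Both are new.* Their two functions differ from each other exactly at $c$, and also exactly at $\tilde c$. Hence $c=\tilde c$, and $g=\tilde g$ elsewhere. The two elements lie on one $t$-line.
* *One is old, with base $X$, and one is new, with function $g'$.* Then $g=\tilde g$ outside $X$, and $c,\tilde c\notin X$. Thus $g'(c)\neq g(c)=\tilde g(c)$, which forces $\tilde c=c$. Away from $c$, both $g$ and $\tilde g$ equal $g'$. The two elements coincide.

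Now take $C=C_q$, and let $f_c$ be the indicator of the neighbors of $c$. Properties 1 and 2 follow from (ii) and (i).

For property 3, predict $0$ on each object not yet seen to be positive, until two mistakes have occurred. Let $V$ be the set of elements having both of these positive objects as neighbors. If $|V|=1$, the target is known. Otherwise (iii) shows that both objects have the same color $i$ and that $V$ lies in one $i$-line.

An object of color $i$ is positive either for no member of that line or for all but one. By (iii), an object of another color is positive for at most one member of $V$. So if we predict by majority over $V$, one further mistake identifies the target. The total is at most three mistakes. ∎

### A.4 Optimality among All Learners

**Proof of Theorem 2.** Again write $\epsilon=\epsilon_*$, $S=S(\epsilon_*)$ and $\phi(k)=\ln_+(\beta(k)/\epsilon)$.

*Step 1: scales.* For $j\ge0$, put

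$$\epsilon_j=\epsilon\,e^{2^j-1},\qquad k_j=\#\{0\le k<n:\beta(k)>\epsilon_j\},\qquad w_j=\min\{2^jk_j,S\}.$$

We have $k_j\ge1$ exactly when $j<J:=\lceil\log_2\ln(e/\epsilon)\rceil$, and then $\beta(k_j-1)>\epsilon_j$. Also,

$$S=\int_0^\infty\#\{k<n:\beta(k)>\epsilon e^v\}\,dv\le\sum_{j<J}2^jk_j,$$

so $\sum_{j<J}w_j\ge S$. Equation (2) and $S\ge\ln(1/\epsilon)$ give $\epsilon\ge1/(eN)$. Hence $J\le3\ln\ln(8N)$.

Let $K'=\lfloor K/2\rfloor$. Let $\mathcal J$ consist of the $\min\{J,\lceil K'/2\rceil\}$ indices $j<J$ with the largest $w_j$, and put $W=\sum_{j\in\mathcal J}w_j$. Then

$$W\ge S\min\{1,K/(6J)\},\qquad W\ge\max_jw_j.\tag{7}$$

For $j\in\mathcal J$, set $K_j=\max\{1,\lfloor K'2^{-j-2}\rfloor\}$. These numbers satisfy $\sum_{j\in\mathcal J}K_j\le K'$ and $K_j\ge K2^{-j}/24$. Finally, put

$$R=\lfloor L/3\rfloor,\qquad M_j=2^{2^j+j+4},\qquad c_0=\frac1{5000},\qquad\lambda_j=\frac{c_0w_j}{K_jn}.$$

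By (2), $R\lambda_j\le8c_02^j\epsilon$. Since $v^2(2/e)^v\le6$ for $v\ge0$,

$$RM_j\lambda_j\le768\,e\,c_0\,\epsilon_j\le\epsilon_j/2.\tag{8}$$

*Step 2: a race among indices.* Let $q=M_{\max\mathcal J}$, and take $R$ groups of $q$ indices. A *race* runs through the stages $j\in\mathcal J$ in decreasing order. Stage $j$ lasts $K_j$ episodes.

At the start of stage $j$, the *live* indices of a group are the first $M_j$ that were live in all earlier stages and have never been drawn. If there are too few, the group fails and has no live indices thereafter.

Each episode of the stage is cut into blocks of length $k_j$, the last possibly shorter. Each block independently makes one draw, which equals any given live index with probability $\lambda_j$ and is *idle* otherwise. This is well defined by (8). The draw is repeated throughout the block. A group's *winner*, if it has one, is its first index that was live in every stage and never drawn.

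Stage $j$ has $T_j\le2K_jn/k_j$ blocks, so $T_j\lambda_j\le2c_02^j$. A live index is therefore missed with probability

$$(1-\lambda_j)^{T_j}\ge4^{-\lambda_jT_j}\ge2^{-2^{j-1}}.$$

In a group that has not failed, the number of missed live indices has mean $\mu\ge2^{2^{j-1}+j+4}$. Its variance is at most $\mu$, since $(1-2\lambda_j)^{T_j}\le(1-\lambda_j)^{2T_j}$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu\le2^{-j-2}$. Moreover $\mu/2\ge1$, and $\mu/2\ge M_{j-1}$ for $j\ge1$. Summing over stages, each group has a winner with probability at least $1/2$.

For each step $t$, the conditional probabilities of drawing the winner at that step, summed over the episodes of the race, equal

$$\sum_{j\in\mathcal J}K_j\lambda_j=c_0W/n.\tag{9}$$

*Step 3: the class and the process.* Take $R$ disjoint copies of the objects of Lemma 3, one per group, and an idle object that always has label $0$. A hypothesis chooses one element of $C$ for each copy. Mistake bounds add, so the Littlestone dimension is at most $3R\le L$. We use the domain of Appendix A.2.

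Choose the instance at random before collection begins. Independently for each copy, choose the target $c$ uniformly in $C$. For each color $i$, also choose a uniform ordering $e_{i,1},\dots,e_{i,q}$ of $\Lambda_i(c)\setminus\{c\}$.

Run two races in succession, independent of each other and of the instance. Idle draws and leftover episodes use the idle object. Within each copy:

* In the first race, index $i$ presents the object $x_i(c)$, which has label $0$.
* Let $i$ be the first race's winner, or $1$ if there is none. In the second race, index $a$ presents $x_i(e_{i,a})$, which has label $1$.

Fix the instance. Distinct indices in a race present distinct objects, so the observed history determines the past draws. Given that history, an episode of stage $j$ consists of independent blocks. Its mixing coefficients vanish at lags $k\ge k_j$.

At a smaller lag, past and future share at most one block. The coefficient is then at most the probability that two independent draws of that block differ. By (8), this is at most $\epsilon_j<\beta(k_j-1)\le\beta(k)$. Thus the process is admissible.

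*Step 4: exchanging the winners.* Fix a copy. Condition on all index draws, on the learner's randomness, and on the instances of the other copies. With probability at least $1/4$, this copy has winners $i$ and $a$ in the two races.

On that event, put $e_0=c$ and $e_b=e_{i,b}$ for $b\ge1$. The tuple $(e_0,\dots,e_q)$ is uniform among all orderings of all $i$-lines. Exchanging $e_0$ and $e_a$ preserves this distribution.

The exchange also preserves the ordered data. The first race shows only objects $x_{i'}(e_0)$ with $i'\ne i$, which are unchanged by property 2. The second shows only objects $x_i(e_b)$ with $b\notin\{0,a\}$. All their labels are unchanged. The learner therefore returns the same model for both instances.

In both instances the two winning objects are $x_i(e_0)$ and $x_i(e_a)$, and each has weight (9) at every step $t$. The exchange reverses both labels. So at each step, on each of these objects, the model is wrong in one of the two instances. Averaged over the pair of instances, this copy contributes at least $c_0W/N$ to $d_K$.

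The copies use disjoint objects, and $R\ge L/5$. By (2),

$$\mathbb E\,d_K(\widehat{\mathcal M})\ge\frac{Rc_0W}{4N}\ge\frac{c_0}{20}\cdot\frac WS\,\epsilon_*.\tag{10}$$

Some fixed instance attains at least this average. With (7) and the bound on $J$, this proves the first assertion.

*Step 5: regular profiles.* It suffices to show $\max_jw_j\ge S/12$. Let $l$ be the largest lag with $\phi(l)>0$. If $l\le1$, then $S\le2\phi(0)$. Otherwise let $l'=\lfloor l/2\rfloor$. Concavity in $\ln k$ gives

$$\phi(k)\le\phi(l')\big(1+\log_2(l'/k)\big)\qquad(1\le k\le l').$$

Since $l\le3l'$ and $\sum_{k=1}^{l'}\log_2(l'/k)\le l'/\ln2$, we obtain $S\le\phi(0)+5l'\phi(l')$.

In either case, some $k$ has $(k+1)\phi(k)\ge S/6$. Take the largest $j$ with $2^j-1<\phi(k)$. Then $k_j\ge k+1$ and $2^j\ge\phi(k)/2$, so $w_j\ge S/12$. Now (7) and (10) finish the proof. ∎

### A.5 Necessity of Finite Littlestone Dimension

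**Proof of Theorem 3.** If $\operatorname{Ldim}\mathcal F<\infty$, then $\mathcal H_{\mathcal F}$ has finite Littlestone dimension by Proposition 1 below, with $P=1$ and $G=|\Sigma|=2$. Theorem 1 applies.

Otherwise, take a shattered tree of depth $K+1$ with root $x_\circ$. Its $0$-subtree supplies objects $x(y_{<r})$ and functions $f_y\in\mathcal F$, for $y\in\{0,1\}^K$, such that

$$f_y(x_\circ)=0,\qquad f_y(x(y_{<r}))=y_r.$$

Choose $Y\in\{0,1\}^K$ and $\iota\in\{1,2\}$ independently and uniformly. The target applies $f_Y$ to argument $\iota$.

Make each step *active* independently with probability $1/(2n)$. Let $D_r$ indicate that episode $r$ has no active step, so $\Pr(D_r=1)\ge1/2$. Put $Y^\iota=Y$ and $Y^{3-\iota}=Y\oplus D$. Active steps of episode $r$ present the pair $\big(x(Y^1_{<r}),x(Y^2_{<r})\big)$, and inactive steps present $(x_\circ,x_\circ)$. For a fixed instance, the active pair is determined by the earlier episodes. The steps of each episode are therefore conditionally independent.

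Given the activity pattern and either value of $\iota$, the pair $(Y^1,Y^2)$ is uniform subject to $Y^1\oplus Y^2=D$. So $\iota$ is independent of the pattern and this pair together. They determine the data, because $Y^1_r=Y^2_r$ whenever episode $r$ has an active step.

If $D_r=1$, the label $Y_r^\iota$ of the active pair is consequently a fair coin given the data and that pair. The learner errs on it with probability at least $1/2$. Hence $\mathbb E\,d_K\ge\frac12\cdot\frac12\cdot\frac1{2n}$, and some fixed instance attains this bound. ∎

## B Additional Details on the Hypothesis Class

The following standard counting argument (Ben-David et al., 2009; compare Ghazi et al., 2021) bounds $L$ for symbolic models.

**Proposition 1.** *Suppose each model consists of an operator set from a finite collection $\Sigma$ and $P$ predicates from a family of Littlestone dimension at most $L_{\mathcal F}$, where $L_{\mathcal F}\ge1$. Suppose its loss on a transition is determined by the operator set and the values of each predicate on at most $G$ inputs specified by that transition. Then the loss class has Littlestone dimension at most*

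$$6\big(\ln|\Sigma|+PL_{\mathcal F}\ln(4GPL_{\mathcal F})\big).$$

*Proof.* Consider a shattered tree of depth $d\ge1$, and a model realizing one of its branches. Along the branch, run an optimal online predictor for each predicate. Each predictor receives at most $Gd$ inputs and errs at most $L_{\mathcal F}$ times. The operator set and the positions of these errors determine the branch. With $b=PL_{\mathcal F}$, this gives $2^d\le|\Sigma|(1+Gd)^b$. Since $\ln(1+Gd)\le\ln(4Gb)+d/(2b)$ and $\ln2-\frac12>\frac16$, the bound follows. ∎

Consider models with at most $A$ operators, at most $v$ parameters per operator, and predicate arity at most $\mu$. Let $\Omega$, $\mathsf T$ and $\mathcal O$ be the sets of skills, types and objects. Then we may take

$$G=2|\mathcal O|^\mu,\qquad\ln|\Sigma|=O\big(A\,(Pv^\mu+v\ln(2|\mathsf T|)+\ln(2|\Omega|))\big).$$

Theorem 1 thus applies with no bound on the number of predicates the foundation model can express.

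## References

- Aberlé, Quinn and Saday (2026). Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238.
- Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev (2021). Adversarial laws of large numbers and optimal regret in online classification. STOC.
- Ben-David, Pál and Shalev-Shwartz (2009). Agnostic online learning. COLT.
- Brock and Nagler (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.
- Deb and Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning. arXiv:2401.08978.
- Doukhan, Massart and Rio (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.*
- Ghazi, Golowich, Kumar and Manurangsi (2021). Near-tight closure bounds for the Littlestone and threshold dimensions. ALT.
- Haussler, Littlestone and Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
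- Johny (2026). When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020.
- Larsen, Pabbaraju and Shetty (2026). Learning with monotone adversarial corruptions. arXiv:2601.02193.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Mehrotra (2026). Optimal rates for learning with monotone adversaries. Preprint (cited from memory).
- Otto (2012). Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM*.
- Rakhlin, Sridharan and Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*.
- Yang, Hedegaard, Jaafar, Wei, Thompson, Raman, Fu, Tellex, Konidaris, Paulius and Shah (2025). SkillWrapper: Generative predicate invention for task-level robot planning. arXiv:2511.18203.
- Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*
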